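# A Tight Analysis of Randomized Dynamic Programming in Smooth Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations of the transition density and reward a randomized algorithm needs to compute the optimal value of a state in a discounted Markov decision process. For $d$-dimensional states, $m$-dimensional actions, $\alpha$-Hölder data, effective horizon $H$ and accuracy $\epsilon$, the answer is
$$
\max_{1\le M\le (H^2/\epsilon)^{1/\alpha}} M^m\min\Big\{M^{2d},\ \frac{H^3}{\epsilon^2M^{\alpha}},\ \frac{H^4}{\epsilon^2M^{2\alpha}}\Big\}
$$
up to logarithmic factors. This holds for every $\alpha>0$, jointly in $\epsilon$ and $H$. The upper bound uses nonadaptive queries, and the lower bound covers adaptive algorithms. The analysis rests on (i) a reduction of the long-horizon problem to a fixed point in constant dimension; and (ii) a multilevel importance sampling estimator of the Bellman maximum whose variance is controlled by the greedy action alone.

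## 1 INTRODUCTION

Planning in a Markov decision process (MDP) is a basic subroutine of model-based reinforcement learning. When states and actions are continuous, the model cannot be read in full. A planner evaluates the reward and the transition density at finitely many points and relies on smoothness elsewhere. Its cost depends on the state dimension $d$, the action dimension $m$, the smoothness $\alpha$, the accuracy $\epsilon$ and the effective horizon $H=1/(1-\gamma)$.

For deterministic algorithms and Lipschitz data, Chow and Tsitsiklis (1989, 1991) showed that approximating the optimal value function takes $\Theta((H^2/\epsilon)^{2d+m})$ evaluations. Rust (1997) showed that, with finitely many actions, randomization gives a cost of order $\epsilon^{-4}$ in every dimension. The weighted mesh method of Belomestny et al. (2025) extends this to finite horizons and continuous actions, at a cost of order $H^9\epsilon^{-4}$ that excludes the maximization over actions. With a single action the Bellman equation is a linear integral equation, for which Heinrich and Mathé (1993) found the optimal randomized rate $\epsilon^{-2d/(d+\alpha)}$ at a fixed discount factor.

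The linear theory does not carry over directly to control. The optimal value function has kinks however smooth the data are. Maximizing noisy estimates creates a bias, which the horizon then amplifies. This raises the question:

*What is the randomized complexity of dynamic programming, as a function of smoothness, accuracy and horizon?*

We answer it up to logarithmic factors for the problem of computing the value of a given state. At a fixed discount factor, the exponent of $1/\epsilon$ is
$$\max\Big\{\frac{2d+m}{d+\alpha},\ \frac m\alpha\Big\}.$$
When the horizon grows there are four different rates, separated by transitions at $m=\alpha$, $m=2\alpha$ and $\epsilon=H^{1-d/\alpha}$.

Two ideas give the upper bound. First, a smooth density dominates a fixed multiple of the uniform distribution on one of finitely many cells. Splitting off this component leaves a problem with constant horizon and a constant number of unknown parameters. Second, we estimate transitions by importance weights built from successively finer corrections. A correction at a fine scale has small variance, so it can be sampled rarely. Combining these weights with thresholded lower confidence bounds gives estimates with small *relative* error, which yields the sharp dependence on $H$.

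**Notation** We write $h=1-\gamma=1/H$ and $y_+=\max\{y,0\}$. Absolute values of vectors and inequalities between vectors are coordinatewise. Constants $c,C,C_0,\ldots$, and those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $d,m,\alpha$, the smoothness bound $L$, and the number of actions when it is finite. They never depend on $\epsilon$ or $H$. The notation $\tilde O$ and $\tilde\Theta$ also hides powers of $\log(H^2/\epsilon)$.

## 2 ADDITIONAL RELATED WORK

Reweighting one pool of sampled states by transition densities is the idea behind Rust's method and the stochastic mesh of Broadie and Glasserman (2004). For a recent planner in this line, see Lev-Yehudi and Indelman (2026). Bray (2022) showed that Rust's assumptions become restrictive as $d$ grows. We keep $d$ fixed.

A separate literature gives the planner a simulator in place of densities. The tabular rate is $H^3/\epsilon^2$ per state-action pair (Azar et al., 2013), and Sidford et al. (2018) attain it with monotone lower confidence bounds. General state spaces are studied by Kearns et al. (2002), Beck et al. (2025), Meunier et al. (2025) and Belomestny (2026), and smooth ones by Maran et al. (2024). See also the preprint arXiv:2612.24076 on the one-state problem. A simulator cannot beat the exponent $2$, whereas density evaluations do whenever $m<2\alpha$.

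We use several known tools. Splitting of transition kernels is due to Nummelin (1978) and Athreya and Ney (1978). Multilevel Monte Carlo is due to Heinrich (1998) and Giles (2008), and we use the randomized form of Rhee and Glynn (2015) and Blanchet and Glynn (2015). Our confidence bounds follow Catoni (2012), Waudby-Smith and Ramdas (2024) and Sakhi et al. (2024). The lower bound combines the bump construction of Bakhvalov (1959) with a slowly absorbing chain like that of Azar et al. (2013).

## 3 PRELIMINARIES

**Markov Decision Process:** The state space is $\mathcal S=[0,1]^d$ with $d\ge1$. The action space is $\mathcal A=[0,1]^m$, where $m=0$ stands for a finite set of fixed size. The reward is $r(s,a)\in[0,1]$, the next state has Lebesgue density $p(x|s,a)$, and $\gamma\in[1/2,1)$. The optimal value function is the bounded solution of
$$
V^*(s)=\max_{a\in\mathcal A}\Big\{r(s,a)+\gamma\int_{\mathcal S} p(x|s,a)V^*(x)\,dx\Big\}. \tag{1}
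$$

**Query Model:** A query returns $r(s,a)$ or $p(x|s,a)$ at one chosen point. Other computation is not charged. Given $s_0$, an algorithm *solves the problem to accuracy $\epsilon$* on a class of MDPs if, on every member of the class, it returns $\hat V$ with $|\hat V-V^*(s_0)|\le\epsilon$ with probability at least $2/3$.

**Smoothness and Interpolation:** Let $n=\lceil\alpha\rceil-1$. For $f$ on a unit cube, $\|f\|_\alpha$ is the largest of the sup norms of its partial derivatives of order at most $n$ and the $(\alpha-n)$-Hölder seminorms of those of order $n$.

Let $\mathcal I_\ell f$ be the tensor-product Lagrange interpolant of degree $\lceil\alpha\rceil$ on each dyadic cube of side $2^{-\ell}$. It uses $O(1)$ nodes per cube, and we call these nodes the *level-$\ell$ grid*. Taylor's theorem gives the standard bound
$$
\|f-\mathcal I_\ell f\|_\infty\le C\|f\|_\alpha\,\rho_\ell,\qquad \rho_\ell=2^{-\alpha\ell}. \tag{2}
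$$

## 4 ALGORITHM

Throughout this section, $p$ and $r$ have Hölder norm at most $L$ (Assumption 5.1). Choose a small constant $c$, then a large constant $C$, and set
$$
\delta=\frac{c\,\epsilon}{H\log(H^2/\epsilon)},\qquad \eta=\delta h,\qquad \Lambda=\min\{\ell:\rho_\ell\le c\eta\},
$$
$$
I=\lceil\log_2(1/\eta)\rceil,\qquad J=\lceil\log_2(1/(\delta\eta))\rceil,\qquad T=\iota=\lceil C\log(1/\eta)\rceil .
$$

**The exit problem.** Fix a constant $\ell_0$ such that $p$ varies by at most $1/4$ on every dyadic cube of side $2^{-\ell_0}$ in the variables $(x,s,a)$. Let $\mathcal C_1,\ldots,\mathcal C_K$ be the cubes of this side in $\mathcal S$, so that $K=O(1)$. We query $p$ at the centers of all the product cubes.

Given $(s,a)$, let $j(s,a)$ be the first index $j$ with the largest center value, among the $K$ product cubes containing $\mathcal C_j\times\{(s,a)\}$. A density on $\mathcal S$ is at least $1$ somewhere, so this center value is at least $3/4$. Hence $p(\cdot|s,a)\ge1/2$ on $\mathcal C_{j(s,a)}$.

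Introduce *exits* $\mathcal E=\{1,\ldots,K,\top,\bot\}$. Equip $\mathcal X=\mathcal S\sqcup\mathcal E$ with Lebesgue measure plus counting measure, which has total mass $W=K+3$. For $s\in\mathcal S$, define a probability density on $\mathcal X$ by
$$
\begin{aligned}
q(x|s,a)&=\gamma\big(p(x|s,a)-\tfrac12\mathbf 1\{x\in\mathcal C_{j(s,a)}\}\big)\quad (x\in\mathcal S), &
q(j|s,a)&=\tfrac{\gamma}{2K}\mathbf 1\{j=j(s,a)\},\\
q(\top|s,a)&=h\,r(s,a), & q(\bot|s,a)&=h\,(1-r(s,a)).
\end{aligned}
$$
Add *source states* $o_1,\ldots,o_K$, with $q(\cdot|o_j,a)$ uniform on $\mathcal C_j$, and put $o_0=s_0$. For a payoff vector $g\in\mathbb R^{\mathcal E}$, let $f^g$ be the bounded solution of
$$
f^g(s)=\sup_a\int_{\mathcal X}q(x|s,a)f^g(x)\,dx,\qquad f^g=g\ \text{ on }\mathcal E. \tag{3}
$$
From any state in $\mathcal S$ the exit probability is at least $1/(2K)$. Thus (3) is a contraction on $\mathcal S$, with a modulus independent of $H$. Define $\Phi_j(g)=f^g(o_j)$ for $0\le j\le K$.

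**Multilevel importance weights.** Round $(s,a)$ to the center of its dyadic cube, at a scale finer than $2^{-\ell_0}$ and fine enough that $p$ and $r$ change by at most $\rho_\Lambda$. This requires only $\eta^{-O(1)}$ rounding classes. Let $\tilde q_\ell$ be $q$ with $p,r$ replaced by $\mathcal I_\ell p,\mathcal I_\ell r$ at the rounded pair. By (2), $|\tilde q_\ell-q|\le C_0\rho_\ell$ for $\ell\le\Lambda$. Define
$$
q_\ell=\max_{\ell'\le\ell}\,(\tilde q_{\ell'}-C_0\rho_{\ell'})_+,\qquad q_{-1}=0,\qquad \Delta_\ell=q_\ell-q_{\ell-1}.
$$
Then $q-2C_0\rho_\ell\le q_\ell\le q$. Since $q$ is bounded, there is a constant $C_1\ge1$ such that
$$
0\le\Delta_\ell\le C_1\rho_\ell,\qquad 0\le q-q_\ell\le C_1\rho_\ell . \tag{4}
$$

A *sample* is a triple $(x,\lambda,\kappa)$ of independent variables. The point $x$ has density $1/W$ on $\mathcal X$. The levels $\lambda\in\{0,\ldots,\Lambda\}$ and $\kappa\in\{0,\ldots,J\}$ satisfy
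$$
\mathbb P(\lambda\ge\ell)=\pi_\ell:=\min\{\rho_\ell,H\rho_\ell^2\},\qquad \mathbb P(\kappa\ge k)=2^{-k}.
$$
The coarse and fine importance weights of the sample are
$$
\omega'(s,a)=W\sum_{\ell\le\lambda:\ \rho_\ell\ge h}\frac{\Delta_\ell(x|s,a)}{\pi_\ell},\qquad
\omega''(s,a)=W\sum_{\ell\le\lambda:\ \rho_\ell< h}\frac{\Delta_\ell(x|s,a)}{\pi_\ell}.
$$
Put $b=3WC_1(\Lambda+1)$. By (4) and the Cauchy–Schwarz inequality,
$$
\mathbb E[\omega'+\omega''\mid x]=Wq_\Lambda(x|s,a),\qquad 0\le\omega'\le \frac b3,\qquad \mathbb E[\omega''^2\mid x]\le \frac{b^2h}9. \tag{5}
$$

**Lower confidence bounds.** Let $\operatorname{clip}$ denote projection onto $[-1,1]$. For $n$ pairs $(Z_i',Z_i'')$ with $Z_i'\ge-b$, put $\vartheta=\sqrt{\iota/(nb^2h)}$ and
$$
\mathrm{LCB}=\max_{\theta\in\{2^{-l}/b\,:\,1\le l\le n\}}\frac{\sum_i\log(1+\theta Z_i')-\iota}{n\theta}
\;+\;\frac{\sum_i\operatorname{clip}(\vartheta Z_i'')-2\iota}{n\vartheta}. \tag{6}
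$$

**Estimating the exit values.** Set
$$n_0=\lceil200^2b^2\iota(J+T)^2\rceil,\qquad n_k=2^kn_0,\qquad \tau_k=b^2\iota/n_k.$$
Draw $T$ independent pools of $n_J$ samples each. For a payoff $g$ with $\|g\|_\infty\le1$, we define label functions $Y_t(x,\kappa)$ recursively. On exits, $Y_t(e,\kappa)=g_e$ for every $t$. On $\mathcal S$, we start from $Y_0=0$.

In round $t=1,\ldots,T$, let $\mathrm{LCB}_{t,k}(s,a)$ be (6) computed from the pairs
$$\big(\omega'(s,a)\,Y_{t-1}(x,\kappa),\ \ \omega''(s,a)\,Y_{t-1}(x,\kappa)\big)$$
of the first $n_k$ samples in pool $t$. Then define
$$
\begin{aligned}
\underline U_{t,k}(s)&=\max\Big\{-2,\ \max_{k'\le k}\max_a\mathrm{LCB}_{t,k'}(s,a)\Big\},\\
U_{t,k}(s)&=\underline U_{t,k}(s)\,\mathbf 1\{|\underline U_{t,k}(s)|>22\tau_k\},\\
Y_t(s,\kappa)&=U_{t,0}(s)+\sum_{k=1}^{\kappa}2^k\big(U_{t,k}(s)-U_{t,k-1}(s)\big).
\end{aligned} \tag{7}
$$
The estimate of $\Phi_j(g)$ is $\hat\Phi_j(g)=U_{T,J}(o_j)$. The functions in (7) are evaluated only where the next pool or the output needs them.

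Since $\underline U_{t,k}$ is nondecreasing in $k$, we have $U_{t,k}-U_{t,k-1}\ge-66\tau_k$. Therefore $Y_t\ge-2-66J\tau_0\ge-3$ always, and the requirement $Z'_i\ge-b$ in (6) is met.

Algorithm 1 uses these estimates to test candidates for the normalized values $hV^*$ at $s_0$ and on average over each cell.

> **Algorithm 1** Multilevel Planning by Splitting
>
> 1. **Input:** state $s_0$, accuracy $\epsilon$, discount factor $\gamma$.
> 2. Draw the $T$ pools once, and use them for every payoff below. Store all query answers.
> 3. **for** each $u=(u_0,\ldots,u_K)\in(\eta\mathbb Z\cap[-1,1])^{K+1}$ **do**
> 4. &emsp; Set $u_\top=1$ and $u_\bot=0$. For $0\le j\le K$ and $0\le i\le I$, set $g^{j,i}_e=\frac14\big(u_e-u_j-2i\delta|u_e-u_j|\big)$, $e\in\mathcal E$.
> 5. &emsp; Accept $u$ if for every $j$ there is an $i\in\{1,\ldots,I\}$ with $\hat\Phi_j(g^{j,i})\ge4\eta$.
> 6. **end for**
> 7. **return** $H\max\{u_0:u\text{ is accepted}\}$, or $0$ if no candidate is accepted.

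## 5 THEORY

Our only assumption is smoothness. We require no mixing, no lower bound on the density and no gap between actions.

**Assumption 5.1.** There are known $\alpha>0$ and $L\ge1$ such that $\|p\|_\alpha\le L$ on $[0,1]^{2d+m}$ and $\|r\|_\alpha\le L$ on $[0,1]^{d+m}$. For $m=0$, the bounds hold for each action.

The following proposition connects the exit problem to the original MDP.

**Proposition 5.2.** *Let $u_0^*=hV^*(s_0)$, let $u_j^*$ be the average of $hV^*$ over $\mathcal C_j$ for $1\le j\le K$, and let $u^*_\top=1$, $u^*_\bot=0$. Under Assumption 5.1, for each $0\le j\le K$ there is a compact set $\mathcal P_j$ of probability vectors on $\mathcal E$ such that*
$$
\Phi_j(g)=\max_{\nu\in\mathcal P_j}\langle\nu,g\rangle,\qquad \nu_\top+\nu_\bot\ge h\ \ \text{for all }\nu\in\mathcal P_j,\qquad \Phi_j(u^*)=u^*_j .
$$
*Here and below, a vector passed to $\Phi_j$ is restricted to $\mathcal E$.*

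To state the main results, define
$$
\mathcal N(\epsilon,H)=\max_{1\le M\le (H^2/\epsilon)^{1/\alpha}} M^m\min\Big\{M^{2d},\ \frac{H^3}{\epsilon^2M^{\alpha}},\ \frac{H^4}{\epsilon^2M^{2\alpha}}\Big\}. \tag{8}
$$

**Theorem 5.3.** *Under Assumption 5.1, let $H\ge2$ and $0<\epsilon\le H/100$. With probability at least $4/5$, Algorithm 1 makes $\tilde O(\mathcal N(\epsilon,H))$ queries and returns $\hat V$ with $V^*(s_0)-\epsilon\le\hat V\le V^*(s_0)$. The query locations do not depend on the answers.*

**Remark 5.4.** Stopping when the budget is exceeded makes the query bound hold surely. In (8), $1/M$ is a spatial scale. At that scale, $M^m$ is the cost of scanning the actions, and $M^{2d}$ is the number of pairs of state cells. The other two terms are the numbers of pairs that must be sampled when density perturbations of height $M^{-\alpha}$ are larger, or smaller, than $1/H$.

**Theorem 5.5.** *There is $L_0=L_0(d,m,\alpha)$ such that the following holds for $L\ge L_0$, $H\ge2$ and $0<\epsilon\le H/100$. Every randomized adaptive algorithm that solves the problem to accuracy $\epsilon$ at $s_0=0$, on all MDPs satisfying Assumption 5.1, makes $\Omega(\mathcal N(\epsilon,H))$ queries in the worst case.*

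Solving the maximization in (8) gives explicit rates.

**Corollary 5.6.** *Under the conditions of Theorem 5.5, the randomized query complexity is $\tilde\Theta$ of the following.*

| | $\epsilon\ge H^{1-d/\alpha}$ | $\epsilon\le H^{1-d/\alpha}$ |
|---|---|---|
| $m\le\alpha$ | $(H^3/\epsilon^2)^{(2d+m)/(2d+\alpha)}$ | $(H^2/\epsilon)^{(2d+m)/(d+\alpha)}$ |
| $\alpha\le m\le2\alpha$ | $H^{2+m/\alpha}/\epsilon^2$ | $(H^2/\epsilon)^{(2d+m)/(d+\alpha)}$ |
| $m\ge2\alpha$ | $(H^2/\epsilon)^{m/\alpha}$ | $(H^2/\epsilon)^{m/\alpha}$ |

**Table 1:** Comparison of bounds in fixed dimension.

| METHODS | SETTING | COMPLEXITY |
|---|---|---|
| Chow and Tsitsiklis (1989, 1991) | $\alpha=1$, deterministic | $O((H^2/\epsilon)^{2d+m})$ |
| Rust (1997) | $\alpha=1$, $m=0$ | $\mathrm{poly}(H)/\epsilon^4$ |
| Belomestny et al. (2025) | $\alpha=1$, finite horizon, maximization free | $O(H^9/\epsilon^4)$ |
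| Heinrich and Mathé (1993) | one action, fixed $H$ | $\Theta(\epsilon^{-2d/(d+\alpha)})$ |
| This paper | all $\alpha$, $m$ and $H$ | $\tilde\Theta(\mathcal N(\epsilon,H))$ |

**Remark 5.7.** For $m=0$ our hard instances need only one action. Optimizing over finitely many actions therefore costs no more than evaluating an uncontrolled chain, up to logarithms. At the other extreme, $m\ge2\alpha$, the rate is that of maximizing one Hölder function of $m$ variables to accuracy $\epsilon/H^2$ (Novak, 1988).

**Remark 5.8.** Our bounds count queries for the value of one state, whereas the first two methods in Table 1 approximate $V^*$ everywhere. The running time of Algorithm 1 is polynomial in $H^2/\epsilon$, but of a higher degree than its query count. Our constants, unlike Rust's, are not polynomial in $d$.

## 6 PROOF OF THE MAIN THEORY

### 6.1 PROOF OF MAIN THEORETICAL RESULTS

The upper bound rests on the following lemma. It bounds the estimation error by the effect of a relative change of size $\delta$ in the payoffs.

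**Lemma 6.1.** *With probability at least $9/10$, for every $j$ and every payoff $g$ used by Algorithm 1,*
$$
2\Phi_j(g)-\Phi_j(g+\delta|g|)-4\eta\ \le\ \hat\Phi_j(g)\ \le\ \Phi_j(g+\delta|g|)+4\eta .
$$

**Proof of Theorem 5.3.** Put $\theta=2I\delta$. For a small enough constant $c$ in the definition of $\delta$,
$$
2\theta(K+1)+101\delta\le\epsilon/H\le 1/100. \tag{9}
$$
In particular, every payoff in Algorithm 1 has sup norm at most $1$.

Work on the event of Lemma 6.1. Fix $u$ and $j$, and write $\phi_i=\Phi_j(g^{j,i})$, which is nonincreasing in $i$. Since $|g^{j,i}|\le2|g^{j,0}|$, we have $g^{j,i}+\delta|g^{j,i}|\le g^{j,i-1}$. Hence
$$
2\phi_i-\phi_{i-1}-4\eta\le\hat\Phi_j(g^{j,i})\le\phi_{i-1}+4\eta . \tag{10}
$$

*Accepted candidates are not too large.* If $u$ is accepted, (10) gives $\phi_0\ge0$, that is, $\Phi_j(u)\ge u_j$ for every $j$. Let $\beta=\max_{1\le j\le K}(u_j-u_j^*)_+$. Proposition 5.2 gives
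$$u_j\le\Phi_j(u)\le u_j^*+\gamma\beta\qquad(0\le j\le K).$$
It follows that $\beta=0$, and then that $u_0\le u_0^*$.

*A sufficient condition for acceptance.* The test for $j$ succeeds whenever $\phi_I\ge9\eta$. Otherwise, (10) would give $\phi_{i-1}-8\eta>2(\phi_i-8\eta)$ for all $1\le i\le I$. This implies $\phi_0>2^I\eta\ge1$, which is impossible.

*A nearly optimal candidate is accepted.* Define
$$
\psi(v)=v+2\theta\sum_{l=0}^K\big(|v-u_l^*|-1\big),\qquad \bar u_j=\psi(u_j^*)-100\delta\quad(0\le j\le K),
$$
and $\bar u_\top=1$, $\bar u_\bot=0$. The function $\psi$ is $2$-Lipschitz, and $v-2\theta(K+1)\le\psi(v)\le v$ on $[0,1]$.

Fix $j$, and choose $\nu\in\mathcal P_j$ with $\langle\nu,u^*\rangle=u_j^*$. Apply Jensen's inequality to the summands $l\ne j$ of $\psi$, and keep the summand $l=j$. This gives
$$
\mathbb E_{e\sim\nu}\big[\psi(u_e^*)-\psi(u_j^*)\big]\ge2\theta\,\mathbb E_{e\sim\nu}|u_e^*-u_j^*|\ge\theta\,\mathbb E_{e\sim\nu}\big|\psi(u_e^*)-\psi(u_j^*)\big| .
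$$
Moreover, $\bar u_e-\bar u_j=\psi(u_e^*)-\psi(u_j^*)+\sigma_e$, where $\sigma_e=0$ for $e\in\{1,\ldots,K\}$ and $\sigma_e\ge100\delta$ for $e\in\{\top,\bot\}$. Therefore
$$
\mathbb E_{e\sim\nu}\big[\bar u_e-\bar u_j-\theta|\bar u_e-\bar u_j|\big]\ge(1-\theta)\,100\delta h\ge50\eta .
$$
Round $\bar u_0,\ldots,\bar u_K$ down to $\eta\mathbb Z$. By (9), the result $u$ is one of the candidates. Rounding changes each entry of $g^{j,I}$ by at most $\eta$, so $\phi_I\ge50\eta/4-\eta\ge9\eta$ for every $j$. Thus $u$ is accepted, and (9) gives $u_0\ge u_0^*-\epsilon/H$. This proves the accuracy claim.

*Number of queries.* To label a sample $(s,\lambda,\kappa)$ in pool $t+1$, we pair it with the first $n_\kappa$ samples $(x,\lambda',\kappa')$ in pool $t$. Each of the $K+1$ outputs uses $n_J$ further pairs.

A pair needs the function $\tilde q_\ell(x|s,\cdot)$ only if $\lambda'\ge\ell$. That function is determined, for all actions at once, by $O(2^{\ell m})$ points of the level-$\ell$ grid. These points depend neither on the payoff nor on any query answer.

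Since $\mathbb E n_\kappa\le(J+1)n_0$, the expected number of pairs that need level $\ell$ is at most
$$\big(T(J+1)n_0+K+1\big)n_J\pi_\ell=\tilde O(H^3\pi_\ell/\epsilon^2).$$
The whole level-$\ell$ grid has $O(2^{\ell(2d+m)})$ points, and no point is queried twice. Writing $M=2^\ell$, the expected number of queries at level $\ell$ is therefore
$$
\tilde O\Big(M^m\min\Big\{M^{2d},\ \frac{H^3}{\epsilon^2M^\alpha},\ \frac{H^4}{\epsilon^2M^{2\alpha}}\Big\}\Big).
$$
There are logarithmically many levels, and $2^\Lambda$ exceeds $(H^2/\epsilon)^{1/\alpha}$ by at most a polylogarithmic factor. The total expectation is thus $\tilde O(\mathcal N(\epsilon,H))$. By Markov's inequality, the count exceeds ten times its expectation with probability at most $1/10$. ∎

For the lower bound we reduce from a counting problem.

**Lemma 6.2.** *Let $N,R,B,\Gamma$ be positive integers with $\Gamma^2\le B/2$. Generate $N$ independent binary blocks, each with $R$ rows of length $B$, as follows. Block $i$ has a fair bit $\beta_i$. Every row contains $\Gamma^2-\Gamma$ ones, except that, when $\beta_i=1$, one uniformly chosen row contains $\Gamma^2$ ones. Given these counts, the ones are placed uniformly and independently in each row.*

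*Any algorithm that reads at most $NRB/1600$ entries misestimates $\sum_i\beta_i$ by more than $\sqrt N/6$ with probability at least an absolute constant $c_*>0$.*

**Proof of Theorem 5.5.** *The instances.* Let $f_0$ be a smooth density on $\mathcal S$ that depends only on $x_1$, is nonincreasing, is constant for $x_1\le1/4$, and vanishes for $x_1\ge1/3$. Its constant value is at least $3$. Let $f_1$ be its reflection under $x_1\mapsto1-x_1$. Let $\chi:\mathcal S\to[0,1]$ be smooth, equal to $0$ for $x_1\le1/3$ and to $1$ for $x_1\ge2/3$.

Fix three cubes of side $1/8$ with disjoint interiors: $\mathcal B$ and $\mathcal B^-$ in $\{x_1\le1/4\}$, and $\mathcal B^+$ in $\{x_1\ge2/3\}$. Let $M\ge2$ and $2\le B\le M^d$ be powers of two. Divide each of the three cubes into $M^d$ subcubes. Inside each subcube, place a rescaled copy of one smooth nonnegative bump of height $1$.

Arrange the bumps of each cube into $B$ groups of equal size. Denote the group sums by $\varphi_i$, $\varphi_j^-$ and $\varphi_j^+$, respectively. Similarly, place $M^m$ disjoint bumps $\varphi_k^{\mathcal A}$ of height $1$ in $\mathcal A$. For $m=0$, take the single function $1$.

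For a binary array $(\sigma_{ikj})$ and an amplitude $0<\xi\le M^{-\alpha}$, set $r(s,a)=\chi(s)$ and
$$
p(x|s,a)=(1-\chi(s))f_0(x)+\chi(s)f_1(x)+\xi\sum_{i,k,j}\sigma_{ikj}\,\varphi_i(s)\varphi_k^{\mathcal A}(a)\big(\varphi_j^+(x)-\varphi_j^-(x)\big).
$$
This is a probability density. Its bumps have disjoint supports, width of order $1/M$ and height at most $M^{-\alpha}$. Hence Assumption 5.1 holds with a constant $L_0$. Each query can be answered by reading at most one entry of $\sigma$.

*Their values.* Let $v=hV^*$. On $\{x_1\ge2/3\}$ we have $v=1$. On $\mathcal B^-$ and at $s_0$ we have $v=v_0:=\gamma\int f_0v\le1$. Let $\zeta(s,a)$ be the probability of moving to $\mathcal B^+$. For $s$ in the support of $f_0$, equation (1) reads
$$v(s)=v_0+\gamma(1-v_0)\max_a\zeta(s,a).$$
Integrating against $f_0$ and solving for $v_0$ gives
$$
V^*(s_0)=\frac{H\gamma^2\bar\zeta}{h+\gamma^2\bar\zeta},\qquad
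\bar\zeta:=\int f_0(s)\max_a\zeta(s,a)\,ds=w\sum_i\max_k\sum_j\sigma_{ikj}.
$$
Here $w=c_1\xi/B^2$ for a constant $c_1>0$. On $0\le\bar\zeta\le h$, the derivative of $V^*(s_0)$ in $\bar\zeta$ is at least $H^2/16$. On this range, an $\epsilon$-accurate value determines $\bar\zeta$ to within $16\epsilon/H^2$.

*The reduction.* Put $\delta_1=96\epsilon/H\le1$ and $Z_0=\min\{B^2,\delta_1^{-2}\}$. Choose $N$ and $\Gamma$ as follows.

- If $Z_0<2B$, let $\Gamma=1$ and let $N$ be the largest power of two not exceeding $Z_0$.
- Otherwise, let $N=B$ and $\Gamma=\lfloor\sqrt{Z_0/(2B)}\rfloor$.

In both cases $N$ divides $B$, $\Gamma^2\le B/2$, and $Z:=N\Gamma^2\in[Z_0/8,Z_0]$.

Split the indices $i$ into $N$ equal classes. Each class gives a block with $R=BM^m/N$ rows, indexed by $(i,k)$. Draw $\sigma$ as in Lemma 6.2, and choose $\xi$ so that $w=\delta_1h/\sqrt Z$. Then
$$
\bar\zeta=w\Big(B(\Gamma^2-\Gamma)+\Gamma\sum_{l=1}^N\beta_l\Big)\le wZ=\delta_1h\sqrt Z\le h .
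$$
An $\epsilon$-accurate value therefore determines $\sum_l\beta_l$ to within $16\epsilon/(H^2w\Gamma)=\sqrt N/6$. The median of a constant number of runs has failure probability below $c_*$. By Lemma 6.2, the algorithm makes $\Omega(NRB)=\Omega(B^2M^m)$ queries, provided that $\xi\le M^{-\alpha}$.

*The parameters.* Let $M_*$ attain the maximum in (8), and write $\mathcal N=M_*^mQ$. The range of $M_*$ implies $Q\ge1$. Whenever $B\le2\sqrt Q$, the last two terms of the minimum in (8) give
$$
\xi=\frac{\delta_1hB^2}{c_1\sqrt Z}\le Ch\max\{\delta_1B,\ \delta_1^2B^2\}\le C_2M_*^{-\alpha}.
$$
If $M_*<2C_2^{1/\alpha}$, then $\mathcal N=O(1)$. In that case it suffices to note that distinguishing $r\equiv0$ from $r\equiv1$ takes a query.

Otherwise, let $M$ be the largest power of two not exceeding $M_*/C_2^{1/\alpha}$. Let $B$ be the largest power of two not exceeding $\min\{M^d,2\sqrt Q\}$. Then $B\ge2$ and $\xi\le M^{-\alpha}$. Since $Q\le M_*^{2d}$, we also have $B^2=\Omega(Q)$. Hence $B^2M^m=\Omega(\mathcal N)$. ∎

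**Proof of Corollary 5.6.** In (8) we maximize the minimum of three powers of $M$, with exponents $2d+m$, $m-\alpha$ and $m-2\alpha$. If $m\ge2\alpha$, all three are nondecreasing, so the right endpoint is optimal.

Suppose $m\le2\alpha$. The second and third powers cross at $M=H^{1/\alpha}$. The first is at least as large there exactly when $\epsilon\ge H^{1-d/\alpha}$. If that inequality fails, the optimum is the crossing $M=(H^2/\epsilon)^{1/(d+\alpha)}$ of the first and third powers. If it holds, the optimum is $M=H^{1/\alpha}$ when $m\ge\alpha$, and the crossing $M=(H^3/\epsilon^2)^{1/(2d+\alpha)}$ of the first two powers when $m\le\alpha$. Substitution gives the stated rates. ∎

### 6.2 PROOF OF TECHNICAL LEMMAS

**Proof of Proposition 5.2.** Value iteration for (3) shows that $\Phi_j$ is monotone, subadditive and positively homogeneous. Since $q$ is a probability density, $\Phi_j(g+t\mathbf 1)=\Phi_j(g)+t$ for real $t$. Thus $\Phi_j$ is the support function of a compact set $\mathcal P_j$ of probability vectors.

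If $g$ is the indicator of $\{1,\ldots,K\}$, then $f^g\le\gamma$ on $\mathcal S$, because one step reaches $\{\top,\bot\}$ with probability $h$. Hence $\Phi_j(g)\le\gamma$, which gives $\nu_\top+\nu_\bot\ge h$.

Finally, $\frac12\int_{\mathcal C_j}hV^*=u_j^*/(2K)$. Multiplying (1) by $h$ therefore shows that $hV^*$ solves (3) on $\mathcal S$ with $g=u^*$. This gives $\Phi_j(u^*)=u^*_j$. ∎

The proof of Lemma 6.1 uses the following guarantee for (6).

**Lemma 6.3.** *Let $(Z_i',Z_i'')$, $1\le i\le n$, be i.i.d. with $Z'\ge-b$, $\sigma^2:=\mathbb EZ'^2\le b^2$ and $\mathbb EZ''^2\le b^2h$. With probability at least $1-(2n+2)e^{-\iota}$,*
$$
0\le\mathbb E[Z'+Z'']-\mathrm{LCB}\le8\sqrt{\frac{(\sigma^2+b^2h)\iota}{n}}+\frac{8b\iota}{n}.
$$

**Proof.** Let $\mu=\mathbb EZ'$. For each $\theta$ in (6), we have $\theta Z'\ge-1/2$. Using $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$, we obtain
$$
\mathbb E[1+\theta Z']\le e^{\theta\mu},\qquad \mathbb E[(1+\theta Z')^{-1}]\le e^{-\theta\mu+2\theta^2\sigma^2}.
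$$
Apply Markov's inequality to the products over $i$. Except with probability $2e^{-\iota}$, the expression indexed by $\theta$ in (6) lies in
$$\big[\mu-2\theta\sigma^2-2\iota/(n\theta),\ \mu\big].$$
Let $\theta_*=\min\{1/(2b),\sqrt{\iota/(n\sigma^2)}\}$. Since $\theta_*\ge1/(2b\sqrt n)$, the grid contains a point of $[\theta_*/2,\theta_*]$. So the first term of (6) is below $\mu$ by an amount between $0$ and $6\sigma\sqrt{\iota/n}+8b\iota/n$.

For the second term, use $e^{\pm\operatorname{clip}(y)}\le1\pm y+y^2$. Except with probability $2e^{-\iota}$, the same argument gives
$$
\Big|\frac1{n\vartheta}\sum_i\operatorname{clip}(\vartheta Z_i'')-\mathbb EZ''\Big|\le\vartheta b^2h+\frac{\iota}{n\vartheta}=\frac{2\iota}{n\vartheta}.
$$
So the second term is below $\mathbb EZ''$ by an amount between $0$ and $4\sqrt{b^2h\iota/n}$. Adding the two bounds and applying the Cauchy–Schwarz inequality proves the claim. ∎

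**Proof of Lemma 6.1.** Fix $g$ with $\|g\|_\infty\le1$. Write $Pf(s,a)=\int_{\mathcal X}q_\Lambda(x|s,a)f(x)\,dx$, so that $P1\le1$. This operator and all the estimates depend on $(s,a)$ only through its rounding class.

*Comparison functions.* Let $G_t=\max_aPG_{t-1}$, with $G_0=0$ off the exits and $G_t=g$ on them. Define $G_t^+$ in the same way for the payoff $g+\delta|g|$. By (4),
$$
\sup_{\mathcal S}|G_t-f^g|\le\Big(1-\frac1{2K}\Big)\sup_{\mathcal S}|G_{t-1}-f^g|+2WC_1\rho_\Lambda .
$$
At the sources, the same bound holds with factor $1$ in place of $1-1/(2K)$. The same reasoning applies to $G_t^+$. Our choices of $T$ and $\Lambda$ thus give
$$
|G_T(o_j)-\Phi_j(g)|\le\eta,\qquad|G_T^+(o_j)-\Phi_j(g+\delta|g|)|\le\eta . \tag{11}
$$

Let $U_t(x)=\mathbb E_\kappa Y_t(x,\kappa)$. It equals $g$ on the exits. For $t\ge1$, the sum in (7) telescopes in expectation, so $U_t=U_{t,J}$ elsewhere. Let $F_t(s)=\max_aPU_{t-1}(s,a)$, and let $a_t(s)$ be a maximizer. The expected payoff and expected absolute payoff of this greedy policy are
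$$
A_t(s)=PA_{t-1}(s,a_t(s)),\qquad z_t(s)=Pz_{t-1}(s,a_t(s)).
$$
Here $A_0=z_0=0$ off the exits, and $A_t=g$, $z_t=|g|$ on them. By induction,
$$|A_t|\le z_t\le1,\qquad A_t+\delta z_t\le G_t^+.$$
Finally, put $y_t=z_t+h\le3/2$ and $D_t=G_t^+-G_t+\eta$.

We show by induction on $t$ that, with high probability, the following inequalities hold pointwise:
$$
|U_t-A_t|\le\frac{t}{4T}\,\delta y_t,\qquad G_t-U_t\le\frac t{2T}D_t,\qquad\mathbb E_\kappa Y_t^2\le3y_t . \tag{12}
$$
They hold for $t=0$, and they always hold on the exits. Condition on pools $1,\ldots,t-1$, and assume (12) for $t-1$.

*The exact update.* We have $Py_{t-1}(s,a_t(s))\le y_t(s)$. If $a$ attains the maximum defining $G_t(s)$, we also have $PD_{t-1}(s,a)\le D_t(s)$. Therefore
$$
|F_t-A_t|\le\frac{t-1}{4T}\,\delta y_t,\qquad G_t-F_t\le\frac{t-1}{2T}D_t . \tag{13}
$$
It follows that $|F_t|\le z_t+y_t/4\le\min\{2,2y_t\}$. Moreover,
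$$
\delta y_t\le G_t^+-A_t+\eta=D_t+(G_t-F_t)+(F_t-A_t)\le\tfrac32D_t+\tfrac14\delta y_t ,
$$
and hence
$$\delta y_t\le2D_t. \tag{14}$$

*The sampled update.* For fixed $(s,a)$, the pairs $Z'=\omega'Y_{t-1}$, $Z''=\omega''Y_{t-1}$ from pool $t$ are i.i.d. Given $x$, the weights are independent of the label. By (5) and (12),
$$
\mathbb E[Z'+Z'']=PU_{t-1}(s,a),\qquad \mathbb EZ'^2\le\frac b3\,\mathbb E[\omega'Y_{t-1}^2]\le b\,Py_{t-1}(s,a)\le b^2,\qquad\mathbb EZ''^2\le b^2h .
$$
So Lemma 6.3 applies. Suppose that its conclusion holds for every rounding class, every source and every $k\le J$.

Every confidence bound at $s$ is then at most $F_t(s)$. To bound their maximum from below, we need only the action $a_t(s)$, for which $\sigma^2+b^2h\le2b^2y_t(s)$. Thus
$$
0\le F_t-\underline U_{t,k}\le12\sqrt{y_t\tau_k}+8\tau_k .
$$
There are two cases.

- If $y_t\le\tau_k$, then $|\underline U_{t,k}|\le22\tau_k$. So $U_{t,k}=0$, and its error is $|F_t|\le2y_t\le2\sqrt{y_t\tau_k}$.
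- If $y_t>\tau_k$, then $\tau_k\le\sqrt{y_t\tau_k}$, and thresholding adds at most $22\tau_k$ to the error.

In both cases,
$$
|U_{t,k}-F_t|\le42\sqrt{y_t\tau_k}\le\frac{42}{200(J+T)}\,2^{-k/2}\sqrt{y_t}. \tag{15}
$$

*Closing the induction.* Since $2^{-J}\le\delta^2h\le\delta^2y_t$, inequality (15) gives $|U_t-F_t|\le\delta y_t/(4T)$. Together with (13) and (14), this proves the first two parts of (12).

By Minkowski's inequality and (15), the standard deviation of $Y_t(s,\kappa)$ over $\kappa$ is at most
$$
\sum_{k=1}^J2^{k/2}|U_{t,k}-U_{t,k-1}|\le\frac{42(1+\sqrt2)J}{200(J+T)}\sqrt{y_t}\le\sqrt{y_t}.
$$
Also, $U_t^2\le(z_t+y_t/4)^2\le2y_t$. This proves the third part of (12).

At $t=T$, (12) yields
$$
2G_T-G_T^+-\eta=G_T-D_T\le U_T\le A_T+\delta y_T\le G_T^++\eta .
$$
Combining this with (11) gives the stated inequalities.

It remains to bound the failure probability. There are $\eta^{-O(1)}$ payoffs and rounding classes, all fixed before sampling. For each payoff, consider the first round in which an application of Lemma 6.3 fails. A union bound shows that the total failure probability is at most
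$$\eta^{-O(1)}\,T(J+1)(2n_J+2)\,e^{-\iota}.$$
This is at most $1/10$ when the constant $C$ in the definition of $\iota$ is large enough. ∎

**Proof of Lemma 6.2.** By averaging, we may assume that the algorithm is deterministic. We may also assume that it never repeats a query. By symmetry, successive answers from a row are then distributed as draws without replacement, whichever entries are chosen.

*One row.* Let $t=\lfloor B/200\rfloor$. Compare the first $t$ answers from an ordinary row with those from a row containing $\Gamma^2$ ones. Suppose that $X$ ones have appeared in the first $l<t$ answers. The inequality $\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$ bounds the divergence of the next answer by
$$
\frac{\Gamma^2}{(\Gamma^2-X)(B-l-\Gamma^2+X)}\le\frac4B\cdot\frac{\Gamma^2}{\Gamma^2-X}.
$$
For an ordinary row, $\Gamma^2-X\ge\Gamma$, and $X$ has mean and variance at most $\Gamma^2/4$. Chebyshev's inequality gives $\mathbb P(X>\Gamma^2/2)\le4/\Gamma^2$. Hence $\mathbb E[\Gamma^2/(\Gamma^2-X)]\le6$.

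By the chain rule, the total divergence is at most $24t/B\le0.12$. By Pinsker's inequality, the total variation distance is at most $1/4$.

*One block.* Let $q_i$ be the expected number of queries to block $i$ given $\beta_i=0$. Then $\sum_iq_i\le NRB/800$. Compare $\beta_i=0$ with the alternative in which $\beta_i=1$ and a specified row is special. Couple the first $t$ answers of that row optimally, and all other rows identically.

The two transcripts agree unless the coupling fails or the specified row is queried more than $t$ times. Averaging over the special row, the transcript laws given $\beta_i=0$ and $\beta_i=1$ are at total variation distance at most
$$\frac14+\frac{q_i}{R(t+1)}.$$
The average of this bound over $i$ is at most $1/2$. The average Bayes error of the bits is therefore at least $1/4$.

*The sum.* A transcript constrains each block separately, so the bits are independent given the transcript. Let $S^2\le N/4$ be the conditional variance of their sum. A bit's conditional variance is at least half its conditional Bayes error. Thus $\mathbb ES^2\ge N/8$, which implies $\mathbb P(S^2\ge N/16)\ge1/3$.

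Condition on such a transcript. Let $E$ be the estimation error and $\mu$ its conditional mean. Then
$$\mathbb EE^2=\mu^2+S^2,\qquad \mathbb EE^4\le8(\mu^4+3N^2)\le6144\,(\mu^2+S^2)^2.$$
By the Paley–Zygmund inequality, $E^2\ge S^2/2>N/36$ with probability at least an absolute constant. ∎

## 7 CONCLUSIONS

We characterized, up to logarithmic factors, the randomized query complexity of computing an optimal value in a smooth discounted MDP. The characterization covers every smoothness, state dimension and action dimension, and it is sharp jointly in the accuracy and the horizon. Nonadaptive queries suffice to attain it. It remains open whether the logarithmic gap can be removed, and whether the running time can be brought down to the number of queries.
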